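# Median Social Choice given Candidate Positions: Communication Thresholds at Distortion 2+√5 and 5

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider elections in which agents and $m$ candidates lie in an arbitrary metric space, the distances between candidates are known, and the goal is to minimize the cost of the median agent. Anshelevich and Zhu obtained the optimal distortion of 3 for this problem from the agents' full rankings. We determine, up to logarithmic factors, how many bits about its ranking the busiest agent must send to a deterministic interactive mechanism in the worst case. For every distortion in $[3,2+\sqrt5)$ the answer is $\Theta(m)$. For every distortion in $[2+\sqrt5,5)$ it is between $\Omega(\sqrt m)$ and $O(\sqrt m\log^2 m)$. For distortion 5, top choices suffice. The middle range depends on interaction: a deterministic mechanism which collects one ordinal ballot from each agent needs ballots of $m^{1-o(1)}$ bits to achieve any distortion below 5.

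## 1 Introduction

In spatial models of voting, an agent's cost for a candidate is the distance between them. These costs are hard to elicit, so mechanisms work with rankings instead. Their *distortion* is the worst-case ratio between the social cost of the winner and that of the best candidate.

Anshelevich and Zhu [4] observed that the positions of the candidates are often public. They used these positions to obtain distortion 3 for the total cost and for the median cost. For the total cost, distortion 3 was later achieved without the positions [8]. For the median the positions are essential, since without them no deterministic mechanism beats 5 [3].

The two mechanisms of [4] place very different demands on the agents. The one for total cost asks each agent for a single name, while the one for the median asks for an entire ranking. An example in [4] shows that top choices cannot give median distortion below 5, but this leaves open everything between one name and $m$ names. We therefore ask:

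*When the candidates' positions are known, how much must an agent reveal about its ranking for the median cost to be approximated within a given factor?*

### 1.1 Our Contributions

We allow a mechanism to ask arbitrary questions about the rankings, adaptively. Its *load* is the largest number of bits sent by any one agent. Let $b(m,D)$ be the least load with which a deterministic mechanism can guarantee median distortion at most $D$, for every number of agents and every known metric on $m$ candidates. No $D<3$ is achievable [4].

**Theorem 1.1.** *The following hold, with constants independent of $D$.*

1. *If $3\le D<2+\sqrt5$, then $b(m,D)=\Theta(m)$.*
2. *If $2+\sqrt5\le D<5$, then $b(m,D)=\Omega(\sqrt m)$ and $b(m,D)=O(\sqrt m\log^2m)$.*
3. *If $5\le D<\infty$, then $b(m,D)=\lceil\log_2m\rceil$.*

Thus the load of the median mechanism of [4] can be reduced by only a logarithmic factor, even if its guarantee is relaxed from 3 to 4.23. The load then drops polynomially at exactly $2+\sqrt5\approx4.236$, and exponentially at exactly 5.

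The $\Omega(m)$ and $\Omega(\sqrt m)$ bounds also hold for randomized mechanisms which, with probability at least $2/3$, return a candidate of distortion at most $D$. For deterministic mechanisms with a single round, we show that the first drop does not occur (Theorem 4.7).

| Median distortion $D$ | Interactive | One round |
|---|---|---|
| $3\le D<2+\sqrt5$ | $\Theta(m)$ | $m/2^{O(\sqrt{\log m})}$ to $O(m\log m)$ |
| $2+\sqrt5\le D<5$ | $\Omega(\sqrt m)$ to $O(\sqrt m\log^2m)$ | $m/2^{O(\sqrt{\log m})}$ to $O(m\log m)$ |
| $5\le D<\infty$ | $\lceil\log_2m\rceil$ | $\lceil\log_2m\rceil$ |

*Table 1: Optimal load of deterministic mechanisms given candidate positions. The $O(m\log m)$ entries come from running the mechanism of [4] on full rankings.*

### 1.2 Discussion and Related Work

Conitzer and Sandholm [7] studied the communication needed to evaluate common voting rules. Mandal et al. [13, 14] studied the tradeoff between communication and distortion for normalized utilities. Like us, they derive lower bounds from multi-party set disjointness.

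For metric costs, work on limited communication has concentrated on the total cost with unknown positions. Kempe [11] showed that deterministic one-round mechanisms with $b$-bit ballots have distortion $\Omega(m/b)$. Pairwise queries and multi-round protocols are studied in [2, 6]. Gkatzelis et al. [9] combine known facility distances with rankings and approvals in assignment problems. For the median with known positions, we are aware of no earlier bounds beyond the mechanism and the example of [4].

The constant $2+\sqrt5$ appeared in Munagala and Wang's upper bound for the total cost [15], which also balances two cases at the golden ratio. That bound was later improved [8], whereas here the constant is an exact threshold.

Our main mechanism uses the graph container method of Kleitman and Winston [12] and Sapozhenko [16], and Lemma 3.3 is a weighted form of their argument. Naming a vertex in order to rule out many others also underlies Yannakakis's clique versus independent set protocol [17]. The additional ingredient we need is Lemma 3.4, which says that the vertices lying in a *majority* of containers span a sparse graph, however narrow the majority. Its proof uses the recursion familiar from edge isoperimetry in the hypercube [10].

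## 2 Model and Notation

Let $\mathcal A=\{1,\dots,n\}$ be the agents and $\mathcal F$ a set of $m\ge2$ alternatives, with a known metric $l$ on $\mathcal F$. Each agent $i$ has a ranking $\succ_i$ with top choice $t_i$. A metric $d$ on $\mathcal A\cup\mathcal F$ is *consistent* if it extends $l$ and $X\succ_iY$ implies $d(i,X)\le d(i,Y)$. Distinct points may share a location. Logarithms are in base 2. We write $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1$ and $1+2\varphi=2+\sqrt5$.

**Median Distortion.** As in [4], the median of $n$ numbers is the $(\lfloor n/2\rfloor+1)$-th smallest. A *majority* always means strictly more than half. So a median is at most $\tau$ exactly when a majority of the numbers are at most $\tau$.

Let $\mathrm{med}(X)$ be the median of the distances $d(i,X)$. Given the rankings and $l$, the distortion $\mathrm{dist}(W)$ is the least $D$ such that $\mathrm{med}(W)\le D\cdot\mathrm{med}(Y)$ for all $Y$ and all consistent $d$.

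**Mechanisms and Load.** A mechanism knows $n$ and $l$. It asks individual agents yes/no questions about their rankings, receives honest answers, and finally names a winner. Each question may depend on all earlier answers. The *load* is the largest number of questions that any one agent may have to answer; the questions themselves are free. In a *one-round* mechanism all questions are fixed in advance, so load $b$ means that each agent casts a $b$-bit ballot.

A deterministic mechanism has distortion at most $D$ if its winner always does. A randomized mechanism *achieves $D$ with bounded error* if, on every profile, its winner satisfies $\mathrm{dist}(W)\le D$ with probability at least $2/3$. This differs from a guarantee on expected cost, which we do not study.

## 3 Distortion of Mechanisms with Small Load

For an agent $i$ and an alternative $Y$, define

$$\rho_i(Y)=\max\{\,l(P,Y): P\succeq_iY\,\}.$$

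Let $r(Y)$ be the median of the numbers $\rho_i(Y)$, and let $p(Y)$ be the median of the numbers $l(t_i,Y)$. Thus $p(Y)$ is the median cost of $Y$ for the projected agents of [4].

**Lemma 3.1.** *For all alternatives $W,X,Y$:*

*(a) $p(Y)\le r(Y)\le2\,\mathrm{med}(Y)$ for every consistent $d$.*

*(b) $l(X,Y)\le p(X)+p(Y)$.*

*(c) $l(X,Y)\le\max\{\rho_i(X),\rho_i(Y)\}$ for every $i$, and $l(X,Y)\le\max\{r(X),r(Y)\}$.*

*(d) If $l(W,Y')\le c\cdot r(Y')$ for every $Y'$, then $\mathrm{dist}(W)\le1+2c$.*

*Proof.* If $P\succeq_iY$, then $l(P,Y)\le d(i,P)+d(i,Y)\le2d(i,Y)$. Hence $l(t_i,Y)\le\rho_i(Y)\le2d(i,Y)$, and taking medians gives (a).

Any two majorities share an agent. So some $i$ has $l(t_i,X)\le p(X)$ and $l(t_i,Y)\le p(Y)$, which gives (b).

The first part of (c) follows by considering whichever of $X,Y$ agent $i$ ranks lower. The second follows by choosing $i$ with $\rho_i(X)\le r(X)$ and $\rho_i(Y)\le r(Y)$.

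For (d), the triangle inequality gives $\mathrm{med}(W)\le\mathrm{med}(Y')+l(W,Y')$, and we apply (a). ∎

### 3.1 Distortion 3 and Distortion 5

The two ends of the tradeoff follow quickly. The first mechanism below enforces the condition of Lemma 3.6 of [4] with few comparisons.

**Theorem 3.2.** *Distortion 3 can be achieved deterministically with load $m-1$. Distortion 5 can be achieved deterministically in one round with load $\lceil\log m\rceil$, and no deterministic mechanism of smaller load has finite distortion for all $n$ and $l$.*

*Proof.* Repeatedly take the two surviving alternatives which are farthest apart, ask every agent to compare them, and eliminate the loser, breaking ties arbitrarily. Let $W$ be the last survivor. If $Y$ was eliminated by $P$, then at least half of the agents have $\rho_i(Y)\ge l(P,Y)$. So $r(Y)\ge l(P,Y)\ge l(W,Y)$, and Lemma 3.1(d) gives distortion 3.

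For distortion 5, collect the top choices and choose $W$ minimizing $p$. Then $l(W,Y)\le p(W)+p(Y)\le2r(Y)$ for every $Y$.

Finally, take one agent and $m$ equidistant alternatives. The agent may be located at its top choice, so a mechanism with finite distortion must identify that choice. ∎

### 3.2 Distortion $2+\sqrt5$

By Lemma 3.1(c), the alternatives with small $\rho_i$ form an independent set in the graph which joins distant alternatives. We begin with a problem about such sets.

Let $H$ be a known graph on $\mathcal F$, and let $N(Y)$ denote the neighborhood of $Y$. Each agent $i$ holds an independent set $I_i$. Let $Z$ be the set of alternatives which lie in a majority of the $I_i$. In the next two lemmas, $k$ is a positive integer and $w$ is a known weight function on $\mathcal F$, with total weight 2 and every weight at least $1/m$.

**Lemma 3.3.** *Agent $i$ can name at most $2k$ alternatives from which the mechanism can compute a set $C_i\supseteq I_i$ such that $w(N(Y)\cap C_i)\le1/k$ for every $Y\in C_i$.*

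*Proof.* Start with $U=\mathcal F$. While some $P\in I_i$ has $w(N(P)\cap U)>1/k$, the agent names $P$ and deletes $N(P)$ from $U$. Each step deletes weight more than $1/k$, so there are at most $2k$ steps. Since $I_i$ is independent, it remains inside $U$. The mechanism reconstructs the final $U$ from the names and sets $C_i=\{Y\in U: w(N(Y)\cap U)\le1/k\}$. ∎

We call $C_i$ the *container* of agent $i$. Let $Z'\supseteq Z$ be the set of alternatives which lie in a majority of the containers. Two members of $Z'$ may share only one container, so adding up the edges of all containers would lose a factor of $n$. The following bound does not depend on $n$.

**Lemma 3.4.** *Give each edge $XY$ the weight $w(X)w(Y)$. The edges of $H$ inside $Z'$ have total weight at most $8\log(2m)/k$.*

*Proof.* Partition $Z'$ into $L$ and $R$ so that the edges between them carry at least half of the edge weight, and discard all other edges. For $S\subseteq Z'$, let $e(S)$ be the weight of the remaining edges inside $S$, and let

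$$\Phi(S)=\sum_{X\in S}w(X)\log\frac{w(S)}{w(X)}.$$

We prove $e(S)\le\frac2k\Phi(S)$ by induction on $|S|$. This is clear if $S$ spans no edge, so suppose that it spans at least one.

Let $\alpha_i$ be the weight of the edges inside $S$ with both endpoints in $C_i$, and $\beta_i$ the weight of those with neither endpoint in $C_i$. Consider an edge whose endpoints lie in $n_1$ and $n_2$ containers. The number of containers holding both endpoints, minus the number holding neither, is $n_1+n_2-n>0$. Therefore $\sum_i(\alpha_i-\beta_i)>0$, and we can fix $i$ with $\alpha_i>\beta_i$.

Split $S$ into

$$S_1=S\cap\big((L\cap C_i)\cup(R\setminus C_i)\big),\qquad S_2=S\setminus S_1.$$

An edge crosses this split exactly when both or neither of its endpoints are in $C_i$. The crossing weight is thus $\alpha_i+\beta_i\le2\alpha_i$, and both parts are nonempty because $\alpha_i>0$.

Each edge counted by $\alpha_i$ has one endpoint in $S_1\cap C_i$ and one in $S_2\cap C_i$. Summing the bound of Lemma 3.3 over either of these sets gives $\alpha_i\le\frac1k\min\{w(S_1),w(S_2)\}$. On the other hand,

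$$\Phi(S)-\Phi(S_1)-\Phi(S_2)=\sum_{j=1,2}w(S_j)\log\frac{w(S)}{w(S_j)}\ge\min\{w(S_1),w(S_2)\}.$$

Hence $e(S)\le e(S_1)+e(S_2)+2\alpha_i\le\frac2k\Phi(S)$, completing the induction.

Finally $\Phi(Z')\le2\log(2m)$, and restoring the discarded edges at most doubles the weight. ∎

> **Algorithm 1: Screening a set of alternatives.**
>
> **Input:** The graph $H$ and a set $T_0\subseteq\mathcal F$.
>
> Set $T=T_0$. While $T\ne\emptyset$:
>
> 1. Let $w(Y)=1/m+1/|T|$ for $Y\in T$, and $w(Y)=1/m$ otherwise.
> 2. Collect the containers for $w$, and compute $Z'$.
> 3. If $|T\cap Z'|>|T|/2$, choose $W\in T\cap Z'$ with the fewest neighbors in $Z'$. Return $W$ and $B=N(W)\cap Z'$.
> 4. Otherwise replace $T$ by $T\cap Z'$.
>
> If the loop ends, return "empty".

**Lemma 3.5.** *Algorithm 1 uses $O(\log m)$ rounds and has load $O(k\log^2m)$. If it returns "empty", then $T_0\cap Z=\emptyset$. Otherwise $W\in T_0$, $N(W)\cap Z\subseteq B$, and $|B|\le32m\log(2m)/k$.*

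*Proof.* Each iteration costs an agent $O(k\log m)$ bits, and each iteration which does not return at least halves $|T|$. Since $Z\subseteq Z'$, we have $T_0\cap Z\subseteq T\subseteq T_0$ throughout, and $N(W)\cap Z\subseteq B$. To bound $|B|$, apply Lemma 3.4 in the last iteration:

$$\frac{|B|}{2m}\le\sum_{X\in T\cap Z'}\frac1{|T|}\cdot\frac{|N(X)\cap Z'|}{m}\le\sum_{X\in Z'}w(X)\,w(N(X)\cap Z')\le\frac{16\log(2m)}k.\qquad∎$$

We now return to the election. *Screening at $\tau$* means running Algorithm 1 with

$$E(H)=\{XY: l(X,Y)>\varphi\tau\},\qquad I_i=\{Y:\rho_i(Y)\le\varphi\tau\},\qquad T_0=\{Y:p(Y)\le\tau\}.$$

Each $I_i$ is independent by Lemma 3.1(c), and $Z=\{Y:r(Y)\le\varphi\tau\}$. Let $0=\tau_1<\dots<\tau_K$ be the distinct values of $l$, where $K\le m^2$. Screening at $\tau_K$ cannot return "empty", because there $T_0=Z=\mathcal F$.

> **Algorithm 2: Median social choice with sublinear load.**
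>
> 1. Collect the top choices and compute $p$. Set $k=\lceil\sqrt m/\log m\rceil$.
> 2. By binary search, find $g$ such that screening at $\tau_g$ returns a pair $(W,B)$, and either $g=1$ or screening at $\tau_{g-1}$ returns "empty". Set $\tau=\tau_g$.
> 3. For each $Y\in B$, ask every agent whether $\rho_i(Y)\le\varphi\tau$. This determines $B\cap Z$.
> 4. If $B\cap Z\neq\emptyset$, return any of its members. Otherwise return $W$.

The binary search does not need the outcomes to be monotone in $\tau$. It only keeps an index with outcome "empty" (initially a dummy index 0) below an index with the other outcome (initially $K$).

**Theorem 3.6.** *Algorithm 2 has distortion at most $2+\sqrt5$ and load $O(\sqrt m\log^2m)$. It uses $O(\log^2m)$ rounds and polynomial time.*

*Proof.* There are $O(\log m)$ screenings. By Lemma 3.5 the load is $O(k\log^3m+m\log m/k)=O(\sqrt m\log^2m)$. The bounds on rounds and time are immediate.

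We first claim that $r(Y)\ge\tau$ for every $Y$. This is trivial if $g=1$. Otherwise, an alternative with $r(Y)\le\tau_{g-1}$ would also have $p(Y)\le\tau_{g-1}$. It would then lie in $T_0\cap Z$ in the screening at $\tau_{g-1}$, which returned "empty". As $r(Y)$ is one of the values of $l$, the claim follows.

By Lemma 3.1(d), it is enough to show that the winner is within distance $\varphi\,r(Y)$ of every $Y$.

**Case 1.** The winner is some $X\in B\cap Z$. Then

$$l(X,Y)\le\max\{r(X),r(Y)\}\le\max\{\varphi\tau,r(Y)\}\le\varphi\,r(Y).$$

**Case 2.** The winner is $W$, so $W$ has no neighbor in $Z$. If $Y\in Z$, then $l(W,Y)\le\varphi\tau\le\varphi\,r(Y)$. If $Y\notin Z$, then $\tau<r(Y)/\varphi$, and since $W\in T_0$,

$$l(W,Y)\le p(W)+p(Y)\le\tau+r(Y)\le(1/\varphi+1)\,r(Y)=\varphi\,r(Y).\qquad∎$$

## 4 Bad Examples and Lower Bounds

A *position* for agent $i$ is a function $f:\mathcal F\to\mathbb R_{\ge0}$ which is nondecreasing from the top of $i$'s ranking to the bottom and satisfies

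$$|f(X)-f(Y)|\le l(X,Y)\le f(X)+f(Y)\quad\text{for all }X,Y.\tag{1}$$

Any choice of positions $f_i$ gives a consistent metric with $d(i,X)=f_i(X)$. Indeed, in $\ell_\infty^{\mathcal F}$ we may put agent $i$ at $f_i$ and alternative $X$ at $l(X,\cdot)$. The following fact is immediate from (1).

$(\ast)$ *Suppose all distances between distinct alternatives lie in $[2,2\gamma+2]$, and a prefix of an agent's ranking has diameter at most $2\gamma$. Then the function equal to $\gamma$ on the prefix and $\gamma+2$ elsewhere is a position for that agent.*

The next lemma moves a minority of the agents far away, as the top-choice example of [4] does.

**Lemma 4.1.** *Let $\gamma>0$. Suppose a majority of the agents have positions with $f(Y)\le\gamma$, and some agent ranks the alternatives in order of distance from $Y$. Then $\mathrm{dist}(W)\ge1+l(W,Y)/\gamma$ for every $W$.*

*Proof.* Give the latter agent the position $\gamma+l(Y,\cdot)$. Give $\lfloor n/2\rfloor$ other agents from the majority their assumed positions. Give all remaining agents the constant position $\gamma+\max l$. Then $\mathrm{med}(Y)\le\gamma$. At most $\lfloor n/2\rfloor$ agents are closer than $\gamma+l(W,Y)$ to $W$, so $\mathrm{med}(W)\ge\gamma+l(W,Y)$. ∎

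All our examples have the same outline. The alternatives form two *sides* of equal size. Each alternative has a *resident* agent, who ranks the alternatives by distance from it and breaks ties in a fixed way favoring its own side. In our metrics this puts the resident's entire side first. There are also $h$ *active* agents, where $h$ is odd, and only their rankings vary. The residents of one side, together with a majority of the active agents, form a majority of all agents.

Adding a copy of an alternative, at the same location and ranked next to it by everyone, changes no distortion. So each example extends to every larger value of $m$.

We use the following known result.

**Lemma 4.2** (Alon, Matias and Szegedy [1]; see also [5]). *Three players hold sets $a_1,a_2,a_3\subseteq\{1,\dots,M\}$. They are promised that the sets are either pairwise disjoint, or have one common element $s^*$ and are otherwise pairwise disjoint. Any randomized blackboard protocol which distinguishes these cases with error at most $1/3$ uses $\Omega(M)$ bits.*

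### 4.1 Distortion below $2+\sqrt5$

The sides are $X_1,\dots,X_M$ and $Y_1,\dots,Y_M$. We call $X_s$ and $Y_s$ *partners*. For $s\ne t$, set

$$l(X_s,X_t)=2,\qquad l(Y_s,Y_t)=l(X_s,Y_t)=2\varphi,\qquad l(X_s,Y_s)=2+2\varphi=2\varphi^2.$$

This is a metric. Every two-step path has length at least $4>2\varphi$, and every two-step path ending at some $Y_s$ has length at least $2+2\varphi$.

Each active agent holds a set $a\subseteq\{1,\dots,M\}$ and ranks the alternatives in four blocks, each ordered by index:

$$\{X_s:s\in a\}\ \succ\ \{Y_s:s\notin a\}\ \succ\ \{X_s:s\notin a\}\ \succ\ \{Y_s:s\in a\}.$$

An index is *popular* if it belongs to the sets of a majority of the active agents.

**Lemma 4.3.** *If $s$ is not popular, then $\mathrm{dist}(X_s)\ge2+\sqrt5$. If some index is popular, then $\mathrm{dist}(Y_s)\ge2+\sqrt5$ for every $s$.*

*Proof.* Suppose $s$ is not popular. Then a majority of the active agents have $Y_s$ in their first two blocks. These two blocks contain no pair of partners, so their union has diameter at most $2\varphi$. The same is true of the $Y$ side, which its residents rank first. By $(\ast)$, a majority of all agents have positions with $f(Y_s)=\varphi$. Lemma 4.1 gives $\mathrm{dist}(X_s)\ge1+2\varphi^2/\varphi=1+2\varphi$.

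Now suppose $t$ is popular. For an active agent whose set contains $t$, let $f$ take the values $1,\ 3,\ 3,\ 1+2\varphi$ on the four blocks. We check (1).

- Two values differ by more than 2 only for a pair from the first and last blocks. There the difference is $2\varphi$, and the distance is at least $2\varphi$.
- Two values sum to less than $2+2\varphi$ only if one alternative is in the first block and the other is in the first three. If both are in the first block, the sum is 2 and the distance is at most 2. Otherwise the sum is 4, and the distance is at most $2\varphi$ because they are not partners.

For residents of the $X$ side, use the same function with $a=\{1,\dots,M\}$. A majority of all agents now have $f(X_t)=1$, so Lemma 4.1 gives $\mathrm{dist}(Y_s)\ge1+l(Y_s,X_t)\ge1+2\varphi$. ∎

**Theorem 4.4.** *Every mechanism which achieves some $D<2+\sqrt5$ with bounded error has load $\Omega(m)$. If the mechanism is deterministic, then on some instance even the average agent sends $\Omega(m)$ bits.*

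*Proof.* Let $M=\lfloor m/2\rfloor$ and $h=3$. The players of Lemma 4.2 simulate the mechanism, each answering for one active agent. The residents' answers are known to everyone. The players then use three more bits to check whether the index of the winner lies in all three sets.

In the disjoint case the check always fails. In the other case, Lemma 4.3 shows that every alternative except $X_{s^*}$ has distortion greater than $D$, so the check succeeds with probability at least $2/3$. A mechanism of load $b$ therefore satisfies $3b+3=\Omega(M)$.

For the second claim let $h=2M+1$, so that $n=4M+1$. Consider the profiles in which every index belongs to exactly $M$ sets. There are $\binom{2M+1}{M}^M\ge2^{M^2}$ of them. On each one no index is popular, so the winner must be on the $Y$ side.

Suppose two such profiles $(a_j)$ and $(a'_j)$ produce the same sequence of answers. They differ, and each index occurs equally often in both, so there are $j$ and $s$ with $s\in a'_j\setminus a_j$. Replacing $a_j$ by $a'_j$ in the first profile changes no answer, and hence does not change the winner. But it makes $s$ popular, contradicting Lemma 4.3.

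Thus all these profiles produce different answer sequences, and one of the sequences has length at least $M^2=\Omega(nm)$. ∎

### 4.2 Distortion below 5

We now turn a graph $G=(V,E)$ into an election. The sides are $V\times\{0\}$ and $V\times\{1\}$. Set $l((x,0),(y,1))=4$ whenever $xy\in E$, and let all other distances between distinct alternatives be 2. Active agent $j$ holds an independent set $I_j$ of $G$. It ranks $I_j\times\{0,1\}$ first, and otherwise follows a fixed order.

**Lemma 4.5.** *If $x$ has a neighbor $y$ which is held by a majority of the active agents, then both $(x,0)$ and $(x,1)$ have distortion at least 5.*

*Proof.* Let $W=(x,e)$ and $Y=(y,1-e)$, so that $l(W,Y)=4$. Each side has diameter at most 2, and so does each set $I_j\times\{0,1\}$. By $(\ast)$, the residents of $Y$'s side and the active agents holding $y$ have positions with $f(Y)=1$. Now apply Lemma 4.1. ∎

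**Theorem 4.6.** *Every mechanism which achieves some $D<5$ with bounded error has load $\Omega(\sqrt m)$.*

*Proof.* Let $h=3$, and identify the active agents with the players of Lemma 4.2. The vertices are the tuples $(j,j',s,t)$, where $j\ne j'$ are players and $s\ne t$ are indices in $\{1,\dots,M\}$. We call $j$ and $j'$ the *owners* of this vertex, and $s$ its *claim*.

- Player $j$ holds the vertex exactly when $s\in a_j$ and $t\notin a_j$.
- Player $j'$ holds it exactly when $s\in a_{j'}$.
- The third player $j''$ never holds it.

Join $(j,j',s,t)$ to every vertex with claim $t$ and owners $\{j,j''\}$. The only common owner of the two ends of this edge is $j$. Holding the first end requires $t\notin a_j$, while holding the second requires $t\in a_j$. So every player holds an independent set.

Suppose the sets have the common element $s^*$, and let $x$ be a vertex with claim $t\ne s^*$. The index $t$ belongs to at most one set, so some owner $j$ of $x$ has $t\notin a_j$. Let $j'$ be the player who does not own $x$. Then $(j,j',s^*,t)$ is adjacent to $x$ and is held by both $j$ and $j'$. By Lemma 4.5, any winner of distortion below 5 must therefore have claim $s^*$.

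As before, the players solve their problem by simulating the mechanism and checking the winner's claim. The load is thus $\Omega(M)$, and there are $12M(M-1)$ alternatives. ∎

Theorems 3.2, 3.6, 4.4 and 4.6 together prove Theorem 1.1.

### 4.3 Mechanisms with One Round

**Theorem 4.7.** *Every deterministic one-round mechanism with distortion below 5 has load at least $m/2^{O(\sqrt{\log m})}$.*

*Proof.* Let $k\ge1$ and $h=2k+1$, and let $q\ge h$ be prime. Identify the active agents with distinct elements of $\mathbb F_q$.

**The graph.** The vertices are the pairs $(u,S)$, where $u$ is a polynomial over $\mathbb F_q$ of degree at most $k$, and $S$ is a set of $k+1$ active agents. There are at most $4^k$ such sets. Distinct vertices $(u,S)$ and $(v,S')$ are adjacent if $u=v$, or if $u(j)\ne v(j)$ for all $j\in S\cap S'$.

An *input* for agent $j$ consists of a value $c\in\mathbb F_q$ and a map $\pi$. The map assigns a set $\pi(u)\ni j$ of $k+1$ active agents to each of the $q^k$ polynomials with $u(j)=c$. The agent holds the vertices $(u,\pi(u))$. These form an independent set, because their polynomials are distinct and agree at $j$, and $j$ belongs to all their sets. Form the election of Section 4.2 from this graph.

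**Choosing the ballots.** Suppose the load is $b<q^k/(h4^k)$. For each $j$ and $c$, fix a ballot cast by at least a $2^{-b}$ fraction of the maps $\pi$, and let $\Pi_{j,c}$ be the set of these maps.

Call $u$ *restricted at $j$* if some set $S\ni j$ never occurs as $\pi(u)$ for $\pi\in\Pi_{j,u(j)}$. If $z$ of the polynomials with $u(j)=c$ are restricted at $j$, then

$$2^{-b}\le(1-4^{-k})^z\le2^{-z/4^k},$$

so $z\le b4^k$. Summing over $j$ and $c$, at most $hqb4^k<q^{k+1}$ polynomials are restricted at some agent. Choose $v$ which is restricted at none. Let each agent $j$ cast the ballot fixed for $(j,v(j))$, and let the resulting winner be a copy of the vertex $(u,S)$.

**Choosing the rankings.** We first find $S'$ such that $(v,S')$ is adjacent to $(u,S)$. If $u=v$, take any $S'\ne S$. Otherwise $u$ and $v$ agree on at most $k$ points, so some $j_0\in S$ has $u(j_0)\ne v(j_0)$. In that case let $S'$ consist of $j_0$ and the $k$ active agents outside $S$.

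Since $v$ is unrestricted, each $j\in S'$ has a map $\pi\in\Pi_{j,v(j)}$ with $\pi(v)=S'$. Give these agents those inputs, and give each other active agent $j$ any map in $\Pi_{j,v(j)}$. The ballots are as chosen above, and $(v,S')$ is held by a majority of the active agents. By Lemma 4.5 the winner has distortion at least 5, a contradiction. Hence $b\ge q^k/(h4^k)$.

**Parameters.** The election has at most $2\cdot4^kq^{k+1}$ alternatives. Given a large $m$, set

$$k=\lceil\sqrt{\log m}\,\rceil,\qquad Q=\left(\frac m{2\cdot4^k}\right)^{1/(k+1)}.$$

Then $2h\le Q\le2^k$, and by Bertrand's postulate we may choose a prime $q\in[Q/2,Q]$. There are at most $m$ alternatives, and

$$b\ge\frac{Q^{k}}{h\,8^k}=\frac{m}{2hQ\,32^k}\ge\frac m{2h\,64^k}=\frac m{2^{O(\sqrt{\log m})}}.\qquad∎$$

## 5 Conclusion

With known candidate positions, one name per agent gives the optimal distortion for the total cost. For the median, the optimal distortion requires a linear number of bits, and sublinear load first becomes possible at $2+\sqrt5$. Deterministic mechanisms without interaction gain nothing over top choices in the worst case until their ballots have nearly linear length.

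Several questions remain. A factor of $\log^2m$ separates our bounds in the middle range. The lower bound there concerns the busiest agent, so the average agent may be able to send much less. Our examples also use general metrics, and the thresholds may differ in Euclidean spaces. Finally, it would be interesting to determine the tradeoff for randomized mechanisms judged by their expected median cost.

## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 1999.

[2] I. Anagnostides, D. Fotakis, and P. Patsilinakos. Metric-distortion bounds under limited information. arXiv:2107.02489.

[3] E. Anshelevich, O. Bhardwaj, E. Elkind, J. Postl, and P. Skowron. Approximating optimal social choice under metric preferences. *Artificial Intelligence*, 2018.

[4] E. Anshelevich and W. Zhu. Ordinal approximation for social choice, matching, and facility location problems given candidate positions. arXiv:1805.03103, 2018.

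[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

[6] G. Chen, Y. Cheng, and A. Wang. Tree Plurality Veto: Voting in few rounds with efficient communication and low metric distortion. arXiv:2610.24456, 2026.

[7] V. Conitzer and T. Sandholm. Communication complexity of common voting rules. In *EC 2005*.

[8] V. Gkatzelis, D. Halpern, and N. Shah. Resolving the optimal metric distortion conjecture. In *FOCS 2020*.

[9] V. Gkatzelis, H. Karimi, E. Rewinski, M. Shamsipour, and A. A. Voudouris. Metric facility assignment with partial information. arXiv:2606.05905, 2026.

[10] S. Hart. A note on the edges of the $n$-cube. *Discrete Mathematics*, 1976.

[11] D. Kempe. Communication, distortion, and randomness in metric voting. In *AAAI 2020*.

[12] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.

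[13] D. Mandal, A. D. Procaccia, N. Shah, and D. P. Woodruff. Efficient and thrifty voting by any means necessary. In *NeurIPS 2019*.

[14] D. Mandal, N. Shah, and D. P. Woodruff. Optimal communication-distortion tradeoff in voting. In *EC 2020*.

[15] K. Munagala and K. Wang. Improved metric distortion for deterministic social choice rules. In *EC 2019*.

[16] A. A. Sapozhenko. On the number of independent sets in extenders. *Diskretnaya Matematika*, 2001.

[17] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 1991.
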